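# Learning a Multi-Class Classifier from One Answer per Task in Top-$T$ Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are often collected to train a classifier, and their errors concentrate on a few plausible wrong answers. The top-two and top-$T$ models of Jeong and Chung describe such errors, but the known guarantees concern individual tasks and require many answers for each. In this paper, the $K$ choices of a task are ranked by unknown linear scores, and every task receives one answer. The feature distribution is arbitrary, the worker reliabilities are unknown, and the difficulty may vary adversarially across tasks. We give a polynomial-time algorithm whose error in the top-two model is at most $\eta+\epsilon$ for every $K$, where $\eta$ bounds the probability of the confusing answer. More generally, suppose that the $(t+1)$-st answer is at most $\rho_t$ times as likely as the $t$-th, with $1\ge\rho_1\ge\rho_2\ge\cdots$. Then the algorithm attains accuracy $(1+\rho_1+\rho_1\rho_2+\cdots)^{-1}-\epsilon$. No efficient statistical query algorithm can exceed this value by a constant, even when the true classifier is almost perfect. Finally, if only the total probability of confusion is bounded by $\eta$, efficient statistical query algorithms attain error $\eta+\epsilon$ if and only if $T\le2$.

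## 1. Introduction

A worker may answer a multiple-choice task incorrectly because the worker is guessing, or because a wrong choice is plausible. Jeong and Chung (2023) separated these causes. In their top-two model, a reliable worker selects either the ground truth or the most confusing answer, with probabilities that depend on the task. They determined how many answers are needed to recover this pair, and showed experimentally that it is useful for training classifiers. They also proposed a model with $T$ plausible answers and left its analysis open.

We study the training problem itself, for every $T$. Tasks that share a classifier are informative about one another, so one answer per task is statistically sufficient. The obstacle is computation. For $K=2$, the top-two model is the Massart noise model, in which each label is flipped with an unknown probability of at most $\eta$. Even weak learning of halfspaces in this model was a long-standing problem until Diakonikolas, Gouleakis and Tzamos (2019) attained error $\eta+\epsilon$. For $K\ge3$, there are super-polynomial lower bounds even for noise that depends only on the true class (Diakonikolas, Ma, Ren and Tzamos, 2025).

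We show that the binary theorem extends to any number of classes, with no loss in error, when mistakes go to the runner-up. Our contributions are as follows.

- *Algorithm.* We learn a $K$-class linear classifier in polynomial time from one answer per task, without a margin or a distributional assumption (Theorem 1). The result covers every $T$, given nonincreasing bounds on the ratios of successive confusion probabilities. It also controls the error of the predicted top-$k$ list for every $k$.
- *Exact computational limit.* For every such sequence of bounds, the accuracy of our algorithm is the best that efficient statistical query algorithms can guarantee, even on instances with almost no noise (Theorem 2(a)).
- *Two versus three plausible answers.* Under a bound on the total noise alone, allowing a third answer of arbitrarily small probability makes error $\eta+\epsilon$ unattainable for these algorithms (Theorem 2(b)).

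## 2. Related works

**Crowdsourcing.** Optimal label aggregation has been studied extensively under the model of Dawid and Skene (1979); see Karger et al. (2014) and Zhang et al. (2016). Raykar et al. (2010) and Khetan et al. (2018) learn a classifier jointly with worker parameters that do not depend on the task. Awasthi et al. (2017) obtain efficient learners by adaptively requesting more answers for selected tasks. Feature-dependent flips to the runner-up class are also used as a benchmark in deep learning (Zhang et al., 2021).

**Massart noise.** Chen et al. (2020) gave a proper binary learner, using cutting planes derived from the leaky ReLU loss. Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) obtained simple learners by weighting examples by their inverse margins. We follow this approach, and for $K=2$ our cutting plane is the inverse-margin one. Lower bounds for $K=2$ are due to Diakonikolas and Kane (2022), Nasser and Tiegel (2022), and Diakonikolas, Kane, Manurangsi and Ren (2022). The case $T=2$ of Theorem 2(a) is due to Nasser and Tiegel, and our construction for general $T$ follows the periodic constructions in these papers.

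**Multi-class learning.** Diakonikolas, Iakovidis and Ma (2026) give robust learners for Gaussian features. For arbitrary features, one can apply a binary Massart learner to each pair of classes in the top-two model, but a union bound then gives error $(K-1)\eta$. Pairwise guarantees alone cannot imply error $\eta$. Label frequencies that decay geometrically along the predicted ranking, with ratio $\eta/(1-\eta)$, satisfy all of them and have error tending to $\eta/(1-\eta)$ as $K$ grows. We know of no earlier distribution-free algorithm that attains $\eta+\epsilon$ for general multi-class linear classifiers under task-dependent noise of constant rate.

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_y$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. Matrices in $\mathbb R^{K\times d}$ are also regarded as vectors in $\mathbb R^N$, where $N=Kd$.

## 3. Model and Problem Setup

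A task is a pair $(x,\pi)$ drawn from an unknown distribution. The feature vector $x\in\mathbb Z^d$ satisfies $\|x\|_\infty\le2^B$, and $\pi$ is the distribution on $[K]$ of a reliable worker's answer. An unknown matrix $W^*\in\mathbb R^{K\times d}$ gives scores $W^*x$, which we assume are distinct almost surely. Let $g_1,\dots,g_K$ be the choices in decreasing order of score. Thus $g_1$ is the ground truth and $g_2$ is the most confusing answer.

The confusion probabilities $q_t=\pi_{g_t}$ may depend on the task in any way, subject to
$$
q_{t+1}\le\rho_tq_t\quad(1\le t<K),\qquad 1\ge\rho_1\ge\cdots\ge\rho_{K-1}\ge0, \tag{1}
$$
where the $\rho_t$ are given rational numbers. Setting $\rho_t=0$ for $t\ge T$ gives a top-$T$ model. The top-two model with $q_2\le\eta<1/2$ is exactly the case $\rho_1=\eta/(1-\eta)$, $\rho_2=\cdots=0$. The ordering of the $\rho_t$ is in line with the average ratios, 4:1 and then 7.5:1, that Jeong and Chung report for their datasets.

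Each task is answered by one worker, chosen independently of the task. A worker of reliability $p_i$ draws from $\pi$ with probability $p_i$ and guesses uniformly otherwise. If $p$ is the mean reliability, the answer $A$ satisfies
$$
\mathbb P(A=y\mid x,\pi)=p\,\pi_y+\frac{1-p}{K}. \tag{2}
$$
The learner sees independent copies of $(x,A)$. It does not know $p$, but has a lower bound $p_0>0$ on it.

For a matrix $W$, let $\operatorname{rk}(y)$ be the rank of $y$ under $Wx$, with ties broken by index. Define
$$
\operatorname{err}_k(W)=\mathbb E\sum_{y:\ \operatorname{rk}(y)>k}\pi_y .
$$
This is the probability that a reliable worker's answer is not among the top $k$ predictions. The quantity $\operatorname{err}_1$ is defined in the same way for an arbitrary classifier. Put
$$
w_1=1,\qquad w_{t+1}=\rho_tw_t,\qquad S_j=w_1+\cdots+w_j,\qquad \beta=1/S_K .
$$
Every task has $q_1\ge\beta$. If all the bounds $q_{t+1}\le\rho_tq_t$ are equalities, no classifier has error below $1-\beta$.

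**Linear conversion.** Our main observation is that an inaccurate $W$ violates a linear inequality that $W^*$ satisfies. For $1\le k<K$, let $\beta_k=1/S_{K-k+1}$ and
$$
\psi_k(y)=\mathbb 1\{\operatorname{rk}(y)=k\}-\beta_k\,\mathbb 1\{\operatorname{rk}(y)\ge k\}.
$$
In particular, $\mathbb E\sum_y\pi_y\psi_1(y)=1-\beta-\operatorname{err}_1(W)$.

**Proposition 1.** *Let $s\in\mathbb R^K$ have distinct entries, let ranks be taken under $s$, and let $1\le k<K$. One can compute in polynomial time vectors $\phi_k(y)\in\mathbb R^K$, $y\in[K]$, depending only on $s$, $k$ and $\rho$, with the following properties.*

1. *$\langle\phi_k(y),s\rangle=\psi_k(y)$ for every $y$.*
2. *$\sum_y\pi_y\langle\phi_k(y),s^*\rangle\ge0$ whenever $\pi$ satisfies (1) for the ranking given by $s^*$.*
3. *$\phi_k(y)=\sum_z\lambda_{yz}(e_y-e_z)$, with $\lambda_{yz}\ge0$ and $\sum_z\lambda_{yz}|s_y-s_z|\le K$.*

The proof is in Appendix A. Because the $\rho_t$ are nonincreasing, condition (1) survives the deletion of any set of choices. Every prefix of the predicted ranking therefore gives a valid inequality. We show that a nonnegative combination of these inequalities reproduces the zero-one loss exactly.

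## 4. Proposed Algorithm

The algorithm has two stages. Stage 1 searches for a classifier under a trial value $p'$ of the reliability, and Stage 2 selects $p'$. For a target accuracy $\epsilon\in(0,1)$, set
$$
\gamma=\frac{\epsilon p_0}{9K},\qquad G=\left\lceil \frac{K^2}{\gamma}\right\rceil,\qquad\kappa=\frac1{5N^3G},\qquad\omega=\frac{\gamma\kappa p_0}{4K}.
$$

### 4.1 Stage 1: Cutting planes at a perturbed center

We maintain an ellipsoid $\mathcal E$ of candidate matrices, with center $W_0$. Let $\mathbb B$ be the unit ball of $\mathbb R^N$. An approximate Cholesky factorization gives a rational $N\times N$ matrix $M$ with
$$
W_0+M\mathbb B\subseteq\mathcal E\subseteq W_0+2M\mathbb B .
$$
Write $\|V\|_{\mathcal E}=\|M^\top V\|_2$. Call $x$ *clear* for $W$ if
$$
|(Wx)_y-(Wx)_z|>\kappa\,\|(e_y-e_z)x^\top\|_{\mathcal E}\qquad\text{for all }y\ne z. \tag{3}
$$
A small random perturbation of $W_0$ makes most tasks clear, whatever the feature distribution. This step replaces a margin assumption.

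We correct each answer for guessing by
$$
\tilde\pi=\frac1{p'}\Big(e_A-\frac{1-p'}K\mathbf 1\Big).
$$
All expectations below are estimated from fresh tasks. The bounds $\ell$, $R$ and $R'$ are polynomial and are specified in Appendix B.

**Algorithm 1 (search at reliability $p'$).** Start from the ball of radius $2^\ell$ about the origin, and repeat the following at most $R$ times.

1. Draw $\xi$ uniformly from $\frac1{2N^2G}[G]^N$ and set $W=W_0+M\xi$. Estimate the probability that $x$ is not clear to within $\gamma$. Redraw, at most $R'$ times, until the estimate is at most $2\gamma$.
2. For each $k<K$, estimate $\Psi_k=\mathbb E\sum_y\tilde\pi_y\psi_k(y)$ to within $\gamma$. If every estimate is at least $-8\gamma$, return $W$.
3. Otherwise take a $k$ that fails this test. With $\phi_k$ computed from $s=Wx$, estimate
$$
\mathbb E\Big[\mathbb 1\{x\text{ clear}\}\sum_y\tilde\pi_y\,\phi_k(y)x^\top\Big]
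$$
to within $\gamma/2$ in $\|\cdot\|_{\mathcal E}$, and call the estimate $\hat Z$. Update $\mathcal E$ by the shallow-cut ellipsoid method, using the halfspace $\{W':\langle\hat Z,W'-W\rangle\ge0\}$.

Report failure if an iteration limit is exceeded or if $\hat Z=0$.

### 4.2 Stage 2: Selecting the reliability

We do not need to estimate $p$. A trial value that is too large makes a good classifier look worse, so any success with $p'\ge p$ can be trusted.

**Algorithm 2.** Run Algorithm 1 for $p'=1,\,1-\omega,\,1-2\omega,\dots$ while $p'\ge p_0$. Output the first matrix returned.

## 5. Performance Analysis

**Theorem 1 (Performance guarantee for Algorithm 2).** *Assume (1) and (2), and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 outputs $\hat W$ such that*
$$
\operatorname{err}_k(\hat W)\le(1-\beta)^k+\epsilon\qquad\text{for all }1\le k<K.
$$
*The number of tasks and the running time are polynomial in $d$, $K$, $B$, $1/\epsilon$, $1/p_0$, $\log(1/\delta)$ and the bit length of the parameters.*

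Let $\hat g_1,\hat g_2$ be the two highest-scoring choices under $\hat W$.

**Corollary 1 (Top-two model).** *Suppose that $T=2$ and $\eta_0\le q_2\le\eta<1/2$ for all tasks, where $\eta_0\ge0$. For every $K$, the output in Theorem 1 satisfies*
$$
\operatorname{err}_1(\hat W)\le\eta+\epsilon,\qquad \mathbb P(\hat g_1\ne g_1)\le\frac{\eta-\eta_0+\epsilon}{1-\eta-\eta_0}.
$$
*If $\eta_0>0$, then also $\mathbb P(\{\hat g_1,\hat g_2\}\ne\{g_1,g_2\})\le(\eta^2+\epsilon)/\eta_0$.*

These bounds concern new tasks, for which no answers have been collected. The proofs are in Appendix B.

We next give converse results in the statistical query (SQ) model of Kearns (1998). An SQ algorithm submits functions $\Phi(x,A)\in[-1,1]$ and receives their expectations up to an additive tolerance. Call it *$C$-bounded* if it makes at most $d^C$ queries, each of tolerance at least $d^{-C}$. It may be randomized, use unlimited computation, and output any classifier. Algorithm 2 uses only expectations of polynomially bounded functions, so it is an SQ algorithm of polynomial complexity.

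**Theorem 2.** *Let $C\ge1$. Both statements below hold with $p=1$ and features in $\{0,1\}^d$, for infinitely many $d$.*

*(a) Fix $K$, bounds $\rho$ as in (1), and $\epsilon>0$. For every $C$-bounded algorithm, there is an instance satisfying (1), with $\operatorname{err}_1(W^*)\le\epsilon$, on which its error exceeds $1-\beta-\epsilon$ with probability at least $0.9$.*

*(b) Fix $K\ge3$, $\eta\in(0,1/2)$ and $\zeta>0$. There is an $\epsilon>0$, independent of $d$, with the following property. For every $C$-bounded algorithm, there is a top-three instance in which every task satisfies*
$$
q_1\ge q_2\ge q_3,\qquad q_1\ge1-\eta,\qquad q_3\le\zeta,
$$
*and on which its error exceeds $\eta+\epsilon$ with probability at least $0.9$.*

The proof is in Appendix C. By part (a), the accuracy $\beta$ in Theorem 1 cannot be improved even when almost every task is easy. Part (b) rules out every complexity bound of the form $f(\epsilon)\,d^{O(1)}$, and gives the following dichotomy.

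**Corollary 2.** *Fix $\eta\in(0,1/2)$ and $K\ge T$. Consider top-$T$ instances restricted only by $q_1\ge\cdots\ge q_T$ and $q_1\ge1-\eta$. An SQ algorithm of complexity polynomial in $d$, $B$ and $1/\epsilon$ can guarantee error $\eta+\epsilon$ if and only if $T\le2$.*

## 6. Discussion

We have determined the accuracy that efficient SQ algorithms can guarantee from one answer per task, in every top-$T$ model of the form (1). This accuracy depends only on the confusion ratios. Unreliable workers and additional implausible choices increase only the number of tasks and the running time.

Several questions remain. We do not know the optimal accuracy when the $\rho_t$ are not monotone, although Theorem 1 applies after replacing $\rho_t$ by $\max_{u\ge t}\rho_u$. The bound for $k\ge2$ is not claimed to be optimal. The gap in Theorem 2(b) depends on $C$, so error $O(\eta)$ for $T=3$ is not excluded. We have not optimized the polynomial running time, and we do not estimate the confusion probabilities of individual tasks, which in our model need not be predictable from the features.

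## Appendix A. Proof of Proposition 1

We first give one valid inequality for each list of choices, and then find the weights with which to combine them.

**Lemma 1.** *Let $\pi$ satisfy (1) for the ranking given by $s^*$. For any distinct choices $a_1,\dots,a_j$,*
$$
\sum_{t=1}^j\pi_{a_t}\Big(s^*_{a_t}-\frac1{S_j}\sum_{u=1}^jw_us^*_{a_u}\Big)\ge0 .
$$

*Proof.* Reorder the choices as $b_1,\dots,b_j$, with true ranks $r_1<\cdots<r_j$. Since $r_t\ge t$, and both $q$ and $\rho$ are nonincreasing,
$$
\pi_{b_{t+1}}\le q_{r_t+1}\le\rho_{r_t}\pi_{b_t}\le\rho_t\pi_{b_t}.
$$
Iterating gives $w_t\pi_{b_u}\le w_u\pi_{b_t}$ for $t<u$. Hence
$$
S_j\sum_t\pi_{b_t}s^*_{b_t}-\Big(\sum_t\pi_{b_t}\Big)\sum_uw_us^*_{b_u}
=\sum_{t<u}(w_u\pi_{b_t}-w_t\pi_{b_u})(s^*_{b_t}-s^*_{b_u})\ge0 .
$$
Since $w$ is nonincreasing, the rearrangement inequality gives $\sum_uw_us^*_{b_u}\ge\sum_uw_us^*_{a_u}$. The claim follows. ∎

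**Lemma 2.** *Let $J\ge2$ and $v_1>\cdots>v_J$, and put $\bar v_j=S_j^{-1}\sum_{u\le j}w_uv_u$. There are $c_2,\dots,c_J>0$ such that, for all $t\in[J]$,*
$$
D_t:=\sum_{j\ge\max(t,2)}c_j(v_t-\bar v_j)=\mathbb 1\{t=1\}-\frac1{S_J}.
$$
*Moreover, $\sum_jc_j(v_1-v_j)\le J$.*

*Proof.* We have $\bar v_j>v_j$ for $j\ge2$, because $w_1>0$. Define
$$
c_J=\frac1{S_J(\bar v_J-v_J)},\qquad c_j=\frac{v_j-v_{j+1}}{\bar v_j-v_j}\sum_{i>j}c_i\quad(2\le j<J). \tag{4}
$$
Then $D_J=-1/S_J$, and for $2\le t<J$,
$$
D_t-D_{t+1}=c_t(v_t-\bar v_t)+(v_t-v_{t+1})\sum_{j>t}c_j=0 .
$$
Also, $\sum_tw_tD_t=\sum_jc_j\sum_{t\le j}w_t(v_t-\bar v_j)=0$. Therefore $D_1=1-1/S_J$.

For the last claim, note that every term of $D_1=\sum_ic_i(v_1-\bar v_i)$ is nonnegative. The identity $D_j=-1/S_J$ thus gives
$$
c_j(\bar v_j-v_j)=\frac1{S_J}+\sum_{i>j}c_i(v_j-\bar v_i)\le\frac1{S_J}+D_1=1 .
$$
Summing over $j\ge2$ and adding $D_1\le1$ completes the proof. ∎

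**Proof of Proposition 1.** Let $J=K-k+1$, and let $a_1,\dots,a_J$ be the choices of ranks $k,\dots,K$ under $s$. Apply Lemma 2 with $v_t=s_{a_t}$, and define
$$
\phi_k(a_t)=\sum_{j\ge\max(t,2)}c_j\sum_{u\le j}\frac{w_u}{S_j}\,(e_{a_t}-e_{a_u}).
$$
Set $\phi_k(y)=0$ if $\operatorname{rk}(y)<k$.

Property 1 is the identity in Lemma 2. Exchanging the sums over $t$ and $j$ expresses the quantity in property 2 as a combination, with weights $c_j$, of the expressions in Lemma 1 for the lists $a_1,\dots,a_j$. It is therefore nonnegative. Property 3 follows from the bound in Lemma 2, since $|v_t-v_u|\le v_1-v_j$ for $t,u\le j$.

Finally, by (4), each sum $\sum_{i\ge j}c_i$ is a product of at most $K$ explicit ratios. All the numbers involved therefore have polynomial bit length. ∎

## Appendix B. Performance Analysis of Algorithms 1 and 2

### B.1 The ellipsoid method

We use the shallow-cut ellipsoid method in the following form (Grötschel et al., 1988, Section 3.3). It starts from the ball of radius $2^\ell$. In each round it receives a halfspace whose boundary meets $W_0+(\mathcal E-W_0)/(N+1)$, and computes a new ellipsoid. Any convex set contained in the initial ball and in all the halfspaces remains in the ellipsoid. After $R=\operatorname{poly}(N,\ell)$ rounds, the volume is less than that of a ball of radius $2^{-\ell}$. These rounds take polynomial time and use numbers of polynomial bit length.

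To choose $\ell$, consider the inequalities
$$
\langle W,(e_{g_t}-e_{g_{t+1}})x^\top\rangle\ge1,
$$
for $t<K$ and $x$ in the finite support of the features. A multiple of $W^*$ satisfies them. By Cramer's rule, so does a matrix with entries of absolute value at most $N!\,2^{BN}$. Perturbing this matrix by at most $2^{-B}/(2N)$ in norm preserves all the rankings.

Hence, for some $\ell=O(N(B+\log N))$, the initial ball contains a ball $\mathcal W$ of radius $2^{-\ell}$ whose members rank every task as $W^*$ does.

### B.2 Analysis of one round

**Lemma 3.** *With probability at least $1/2$ over $\xi$, the probability that $x$ is not clear is at most $\gamma$.*

*Proof.* Fix $x$ in the support and $y\ne z$, and let $V=(e_y-e_z)x^\top$. This matrix is nonzero because $W^*x$ has no ties. Some coordinate $i$ of $M^\top V$ has absolute value at least $\|V\|_{\mathcal E}/\sqrt N$.

Condition on all coordinates of $\xi$ except the $i$-th. The $G$ possible values of $\langle W,V\rangle$ are separated by at least
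$$
\frac{\|V\|_{\mathcal E}}{2N^{5/2}G}>2\kappa\|V\|_{\mathcal E},
$$
so at most one of them violates (3). Averaged over $\xi$, the probability that $x$ is not clear is thus at most $\binom K2/G\le\gamma/2$. Markov's inequality gives the claim. ∎

For clear $x$, property 3 of Proposition 1 and (3) imply
$$
\|\phi_k(y)x^\top\|_{\mathcal E}\le K/\kappa. \tag{5}
$$
Also, $\|\tilde\pi\|_1\le2/p_0$ and $|\psi_k|\le1$. By Hoeffding's inequality, polynomially many tasks make all the estimates in Algorithm 2 accurate with probability at least $1-\delta/2$. In Step 3, we apply it to each coordinate after multiplication by $M^\top$.

Take $R'=\lceil\log_2(4R/(\omega\delta))\rceil$. There are at most $2R/\omega$ rounds in total. By Lemma 3, Step 1 succeeds in all of them, except with additional probability $\delta/2$. We assume these events from now on.

From (2),
$$
\mathbb E[\tilde\pi\mid x,\pi]=\frac{\mathbf 1}K+\frac p{p'}\Big(\pi-\frac{\mathbf 1}K\Big). \tag{6}
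$$

**Lemma 4.** *If $p\le p'\le p+\omega$, Algorithm 1 returns a matrix.*

*Proof.* By (6), the conditional mean of $\tilde\pi$ differs from $\pi$ by at most $2\omega/p_0=\gamma\kappa/(2K)$ in $\ell_1$-norm.

Consider a round with $\mathcal W\subseteq\mathcal E$ that reaches Step 3. Then $\Psi_k<-7\gamma$, and hence $\mathbb E\sum_y\pi_y\psi_k(y)<-6\gamma$. Define
$$
Z=\mathbb E\Big[\mathbb 1\{x\text{ clear}\}\sum_y\pi_y\,\phi_k(y)x^\top\Big].
$$
The tasks that are not clear have probability at most $3\gamma$. Property 1 of Proposition 1 therefore gives $\langle Z,W\rangle<-3\gamma$. Property 2 gives $\langle Z,W'\rangle\ge0$ for every $W'\in\mathcal W$.

By (5), using $p'$ in place of $p$ changes the expectation in Step 3 by at most $\gamma/2$ in $\|\cdot\|_{\mathcal E}$. Thus $\|\hat Z-Z\|_{\mathcal E}\le\gamma$. Since $\|M^{-1}(W'-W)\|_2\le3$ for $W'\in\mathcal E$,
$$
\langle\hat Z,W'-W\rangle\ge\langle Z,W'-W\rangle-3\gamma>0\qquad\text{for all }W'\in\mathcal W .
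$$
So $\hat Z\ne0$ and the halfspace contains $\mathcal W$. Its boundary passes through $W$, and $\|\xi\|_2\le1/(2N^{3/2})\le1/(N+1)$, so it is an admissible cut.

By induction, every ellipsoid contains $\mathcal W$. The volume bound then forces a return within $R$ rounds. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

The grid in Algorithm 2 contains a value in $[p,p+\omega)$. By Lemma 4, the algorithm outputs a matrix $\hat W$ at some trial value $p'\ge p$.

For this matrix and this value, let $m_k=\mathbb E\sum_{\operatorname{rk}(y)>k}\tilde\pi_y$, so that $m_0=1$. The test in Step 2 gives
$$
(1-\beta_k)m_{k-1}-m_k=\Psi_k\ge-9\gamma .
$$
Hence $m_k\le\bar m_k+9K\gamma$, where $\bar m_k=\prod_{i\le k}(1-\beta_i)$. Since $\beta_i\ge\max\{\beta,\,1/(K-i+1)\}$,
$$
\bar m_k\le(1-\beta)^k\qquad\text{and}\qquad\bar m_k\le u_k:=1-k/K .
$$
Using (6), $1\le p'/p\le1/p_0$ and $\bar m_k-u_k\le0$, we obtain
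$$
\operatorname{err}_k(\hat W)-u_k=\frac{p'}p(m_k-u_k)\le\bar m_k-u_k+\frac{9K\gamma}{p_0}.
$$
The last term equals $\epsilon$. There are at most $2R/\omega$ rounds, each of polynomial cost. This proves Theorem 1.

In Corollary 1, we have $\beta=1-\eta$. A task contributes at least $\eta_0$ to $\operatorname{err}_1$ if $\hat g_1=g_1$, and at least $1-\eta$ otherwise. It contributes at least $\eta_0$ to $\operatorname{err}_2$ if $\{\hat g_1,\hat g_2\}\ne\{g_1,g_2\}$. The stated bounds follow from Theorem 1 with $k=1,2$. ∎

## Appendix C. Proof of Theorem 2

Both parts construct a distribution on a fixed number of bits, and then hide these bits among many irrelevant ones. The hiding step follows the pattern matrix method (Sherstov, 2011). Write $\chi_U(z)=(-1)^{\sum_{i\in U}z_i}$. A distribution is *$r$-wise uniform* if $\mathbb E\chi_U=0$ for $1\le|U|\le r$.

### C.1 Hiding a finite construction

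**Lemma 5.** *Let $(z,A)$ be a random pair in $\{0,1\}^L\times[K]$, and put $P_y=\mathbb P(A=y)$. Suppose that $z$ is $r$-wise uniform given each value of $A$. Let $s^*_1,\dots,s^*_K$ be polynomials in $z$ of degree at most $D$, with no ties, where $D\ge1$ and $r>3CD$.*

*For infinitely many $d$, there is a family of instances with features in $\{0,1\}^d$, scores $s^*(z)$ and $\pi=\mathbb P(A=\cdot\mid z)$, with the following property. Every $C$-bounded algorithm has error at least $1-\max_yP_y-d^{-C}$ on some member, with probability $1-o(1)$.*

*Proof.* For $v\in[n]^L$, form an $L\times n$ array of bits. Put $z_i$ in position $(i,v_i)$, and independent uniform bits elsewhere. Let $x$ list all the monomials of degree at most $D$ in the array. Then $n\le d\le(Ln+1)^D$, and the scores are linear in $x$.

Let $\mathbb E_v$ denote expectation under this instance. Let $\mathbb E_0$ denote expectation when the array is uniform and $A\sim P$ is independent of it.

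Given $A=y$, the density of the array relative to the uniform distribution is
$$
1+\sum_{|U|>r}a_{y,U}\,\chi_{v(U)},\qquad |a_{y,U}|\le1,\qquad v(U)=\{(i,v_i):i\in U\}.
$$
For a query $\Phi$, let $\hat\Phi_y$ be the Fourier transform of $\Phi(\cdot,y)$ as a function of the array. By Cauchy–Schwarz,
$$
(\mathbb E_v\Phi-\mathbb E_0\Phi)^2\le2^L\sum_yP_y\sum_{|U|>r}\hat\Phi_y(v(U))^2 .
$$
For uniform $v$, the set $v(U)$ is uniform over $n^{|U|}$ sets, and these collections are disjoint for different $U$. By Parseval's identity, the right side has mean at most $2^Ln^{-r}$.

Fix the algorithm's randomness and answer its queries by $\mathbb E_0$. Add the query $\mathbb 1\{\hat g(x)=A\}$, where $\hat g$ is the resulting output. By Markov's inequality, all these answers are within $d^{-C}$ of $\mathbb E_v$, except for a fraction
$$
(d^C+1)\,d^{2C}\,2^Ln^{-r}=o(1)
$$
of the vectors $v$. For the remaining $v$, the answers are legitimate and the accuracy is at most $\max_yP_y+d^{-C}$. Averaging over the algorithm's randomness completes the proof. ∎

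### C.2 Proof of part (a)

Let $T$ be the number of positive $w_t$. If $T=1$, the claim is trivial, so assume $T\ge2$. For $\delta\in(0,1/2)$, define a probability vector by
$$
P_y\propto w_y\Big(\frac{1-\delta}{1+\delta}\Big)^{y-1}.
$$
Fix $\delta$ so small that $3\delta\le\epsilon$ and $P_1<\beta+\epsilon$.

We will choose an integer $m$ and then let $L\to\infty$, with $r=\lceil L^{2/3}\rceil$. All densities will depend only on $u=\sum_iz_i$. Call a function $f$ of $u$ *invisible* if $\mathbb E[f(u)\chi_U(z)]=0$ for uniform $z$ and all $|U|\le r$, including $U=\emptyset$.

**A filter.** Fix a real, even Schwartz function $\sigma$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$, and vanishes outside $[-1/2,1/2]$. Poisson summation gives $\sum_{j\in\mathbb Z}\sigma(t-j)=1$ for every real $t$. Put $C_0=\sup_t\sum_j|\sigma(t-j)|$, and fix $m\ge10C_0T/\delta^2$.

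For $f$ supported on $\{0,\dots,L\}$, define
$$
\mathcal K_0f(u)=\frac1m\sum_t\sigma\Big(\frac{u-t}m\Big)f(t).
$$
With $\hat f(\theta)=\sum_tf(t)e^{-2\pi i\theta t}$, we have
$$
(f-\mathcal K_0f)(u)=\int_{1/(4m)\le|\theta|\le1/2}\hat f(\theta)\,\big(1-\hat\sigma(m\theta)\big)\,e^{2\pi i\theta u}\,d\theta .
$$
Moreover, $|\mathbb E[e^{2\pi i\theta u}\chi_U]|\le|\cos\pi\theta|^{L-|U|}$. The part of $f-\mathcal K_0f$ of degree at most $r$ in $z$ is a function of $u$, and its supremum norm is therefore at most
$$
(L+1)^{r+1}\cos\!\big(\pi/(4m)\big)^{L-r}\,\|f\|_\infty=o(1)\,\|f\|_\infty .
$$
Add this part to $\mathcal K_0f$ and call the result $\mathcal Kf$. Then $\mathcal K$ is linear, $f-\mathcal Kf$ is invisible, and $\|\mathcal Kf-\mathcal K_0f\|_\infty=o(1)\|f\|_\infty$.

**The densities.** Let
$$
h(u)=(1-\delta)\Big(1-\frac{\delta\,|u-L/2|}{\sqrt L}\Big)_+ .
$$
Then $1-h\ge\delta$, and $\mathbb Eh\ge1-2\delta$ for uniform $z$. For $2\le y\le T$, let
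$$
H_y=\{u:\ u\equiv y\ (\mathrm{mod}\ m),\ h(u)>0\}.
$$
Set $H_y=\emptyset$ for all other $y$. These sets are disjoint, and their union $H$ has size $O(\sqrt L)$.

For $y\le T$, put $f_y=mh\mathbb 1_{H_y}$ and $G_y=1+f_y-\mathcal Kf_y$. Then $G_1=1$. Since $h$ is $L^{-1/2}$-Lipschitz and $\sigma$ decays rapidly, the Poisson identity gives, uniformly in $u$,
$$
G_y=1-h+mh\mathbb 1_{H_y}+o(1)\qquad(2\le y\le T).
$$

We now make the $y$-th density vanish on $H\setminus H_y$, by a Neumann series as in Donoho and Stark (1989). If $f$ is supported on $H$, then for large $L$,
$$
\|\mathcal Kf\|_\infty\le\big(C_0T/m+o(1)\big)\|f\|_\infty\le\frac{\delta^2}8\|f\|_\infty .
$$
Since $|G_y|\le2$ on $H\setminus H_y$, there is a function $b_y$ supported on this set, with $\|b_y\|_\infty\le4$, such that $b_y-\mathcal Kb_y=G_y$ there. Define $F_y=G_y-(b_y-\mathcal Kb_y)$. For large $L$:

- $F_y-1$ is invisible;
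- $F_y=0$ on $H\setminus H_y$, and $F_y>0$ on $H_y$;
- outside $H$, $|F_1-1|\le\delta^2$, and $|F_y-(1-h)|\le\delta^2\le\delta(1-h)$ for $2\le y\le T$.

Thus $F_y$ is the density of an $r$-wise uniform distribution. Draw $A\sim P$, and then draw $z$ with density $F_A$.

**The scores.** Let $\Pi_y(u)=\prod_{t\in H_y}(u-t)^2$, where an empty product is $1$. Let $\Lambda$ exceed all values of these polynomials on $\{0,\dots,L\}$, and set
$$
s^*_y=-\Lambda^y\,\Pi_y(u).
$$
This score is $0$ on $H_y$, and lies in $(-\Lambda^{y+1},-\Lambda^y]$ elsewhere. There are therefore no ties.

On $H_y$, the ground truth is $y$ and $A=y$ surely, so (1) holds. Outside $H$, the ranking is $1,2,\dots,K$, and $q_y=0$ for $y>T$. For $y<T$,
$$
\frac{q_{y+1}}{q_y}=\frac{P_{y+1}F_{y+1}}{P_yF_y}\le\rho_y\cdot\frac{1-\delta}{1+\delta}\cdot\frac{1+\delta}{1-\delta}=\rho_y .
$$
So (1) holds everywhere.

The true classifier errs only when $A\ge2$ and $u\notin H$. This has probability at most $(1+\delta)\,\mathbb E(1-h)\le3\delta\le\epsilon$.

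The scores have degree $D=O(\sqrt L)$, so $r>3CD$ for large $L$. Fix such an $L$ and apply Lemma 5. Since $\max_yP_y=P_1<\beta+\epsilon$, part (a) follows. ∎

### C.3 Proof of part (b)

We take $K=3$. Further choices can be given distinct, sufficiently negative constant scores.

Fix an integer $r>3C$, and let $L$ be a large multiple of $10$. Split $z\in\{0,1\}^{2L}$ into two halves, with sums $u=(u_1,u_2)\in\Omega=\{0,\dots,L\}^2$. Set
$$
s^*_1=0,\qquad s^*_2=u_1-0.6L-\tfrac13,\qquad s^*_3=u_2-0.8L-\tfrac23 .
$$
There are no ties. Let $Q=\{u:g_1=1\}$, and let $Q_0=\{u:s^*_1>s^*_2>s^*_3\}\subseteq Q$.

Let $\mathcal P$ be the space of polynomials of degree at most $r$ in each of $u_1$ and $u_2$. For signed measures on $\Omega$, write $\lambda\equiv\lambda'$ if they integrate every member of $\mathcal P$ equally. Let $\mathsf b$ be the law of $u$ for uniform $z$.

**Step 1: A signed measure.** We claim that, for large $L$, there is a signed measure $\nu\equiv\mathsf b$ with $\nu\le0$ on $Q$ and $\nu\ge0$ outside $Q$. This is a dual form of Minsky and Papert's (1969) argument on intersections of two halfspaces.

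Measures with these signs define a finitely generated cone in the dual of $\mathcal P$. If the claim fails, separation gives a nonzero $F\in\mathcal P$ with $F\le0$ on $Q$ and $F\ge0$ on $\Omega\setminus Q$.

Suppose this happens for infinitely many $L$. Change variables to $(t_1,t_2)=(s^*_2,s^*_3)/L$, normalize the coefficients, and pass to a convergent subsequence. The limit is a nonzero polynomial $F$ that is nonpositive on $[-0.1,0]^2$ and nonnegative on the rest of $[-0.1,0.1]^2$.

Write $F=t_1^jF_1$, where $F_1(0,\cdot)$ is not identically zero. At a point $(0,t_2)$ with $-0.1<t_2<0$ and $F_1(0,t_2)\ne0$, the sign conditions force $j$ to be odd. At such a point with $0<t_2<0.1$, they force $j$ to be even. This contradiction proves the claim.

**Step 2: Moving moments into $Q_0$.** Let $\Gamma=\{L/2,\dots,L/2+r\}^2$, which lies in $Q_0$ for large $L$. Let $(\ell_a)_{a\in\Gamma}$ be the Lagrange basis of $\mathcal P$ for this grid.

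For a signed measure $\lambda$, let $\mathcal I\lambda$ put mass $\int\ell_a\,d\lambda$ at each $a\in\Gamma$. Then $\mathcal I\lambda\equiv\lambda$, and equivalent measures have the same image.

We have $|\ell_a|\le L^{2r}$ on $\Omega$. Hoeffding's inequality gives $\mathsf b(\Omega\setminus Q_0)\le4e^{-L/50}$, whereas every point of $\Gamma$ has $\mathsf b$-mass of order $1/L$. For large $L$, the measure
$$
\mu=\mathsf b\mathbb 1_{Q_0}+\mathcal I(\mathsf b\mathbb 1_{\Omega\setminus Q_0})
$$
is therefore strictly positive on $Q_0$ and zero elsewhere, and $\mu\equiv\mathsf b$.

Fix $L$ large enough for both steps, and define
$$
\mathcal J\lambda=\mathcal I\lambda+\lambda(\Omega)\,(\mu-\mathcal I\mathsf b).
$$
The map $\mathcal J$ is linear, $\mathcal J\lambda$ is supported on $Q_0$, $\mathcal J\lambda\equiv\lambda$, and $\mathcal J\nu=\mu$.

**Step 3: The instance.** Define nonnegative measures
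$$
\lambda_1=-\frac{\nu\,\mathbb 1_Q}{\eta},\qquad\lambda_y=\frac{\nu\,\mathbb 1\{g_1=y\}}{1-\eta}\quad(y=2,3).
$$
Each $\lambda_y$ is supported where the ground truth is $y$, and
$$
(1-\eta)(\lambda_2+\lambda_3)-\eta\lambda_1=\nu .
$$
Put $\zeta'=\min\{\zeta/2,\eta/3\}$. For small $\delta>0$, let
$$
P=(1-\eta-\delta,\ \eta-\zeta'+\delta,\ \zeta'),\qquad f_y=P_y\,\mu-\delta\,\mathcal J\lambda_y .
$$
Since $(1-\eta)(P_2+P_3)-\eta P_1=\delta$, we have, pointwise,
$$
(1-\eta)(f_2+f_3)-\eta f_1=\delta\mu-\delta\,\mathcal J\nu=0. \tag{7}
$$

As $\delta\to0$, the vector $(f_1,f_2,f_3)/\mu$ converges to $(1-\eta,\ \eta-\zeta',\ \zeta')$ on the finite set $Q_0$. Fix $\delta$ so small that $P_1$ is the largest entry of $P$, and that on $Q_0$,
$$
f_1>f_2>f_3>0,\qquad f_3\le\zeta\,(f_1+f_2+f_3).
$$
By (7), we also have $f_1=(1-\eta)(f_1+f_2+f_3)$.

Give $(u,A)$ the joint law $f_y(u)+\delta\lambda_y(u)$, and draw $z$ uniformly given $u$. This is a probability distribution, because $f_y+\delta\lambda_y\equiv P_y\mathsf b$.

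Outside $Q_0$, the answer equals the ground truth. On $Q_0$, its conditional law is a mixture of the point mass at $g_1=1$ and the normalized vector $(f_1,f_2,f_3)$. Hence every task satisfies the conditions of part (b).

For $|U|\le r$, the function $\mathbb E[\chi_U(z)\mid u]$ belongs to $\mathcal P$. Thus $f_y+\delta\lambda_y\equiv P_y\mathsf b$ also shows that $z$ is $r$-wise uniform given $A$. Lemma 5 with $D=1$ gives error at least
$$
1-P_1-d^{-C}=\eta+\delta-d^{-C}.
$$
Part (b) follows with $\epsilon=\delta/2$. ∎

Corollary 2 follows from Corollary 1 and part (b), since a top-three instance is also a top-$T$ instance for every $T\ge3$.
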